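\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\title[Sharp Wishart-type matrix estimation]{Sharp Wishart-type matrix estimation for every variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a $d\times n$ matrix with independent centered Gaussian entries of arbitrary variances. The known bounds on $XX^T-\E XX^T$ consist of a main term and logarithmic terms, and they lose a constant factor when the two are comparable. We prove a variational formula for the expected largest eigenvalue whose error is of smaller order than the sum of these terms, uniformly in $n$ and in the profile. The formula also gives the operator norm for a large class of profiles, including all regular sparsity patterns. For every profile we obtain an explicit bound on the norm with optimal constants. The proofs combine Gaussian comparison on localized sets of vectors with a change of variables that creates an outlier.
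\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $d\times n$ matrix with entries $X_{ij}=b_{ij}g_{ij}$, where $b_{ij}\ge0$ and the $g_{ij}$ are independent standard Gaussian variables. Its columns $X_j$ form a sample that is independent but not identically distributed, and
\[
S=XX^T-\E XX^T
\]
is the error of the unnormalized sample covariance. We assume that $d\ge3$ and that the profile $s=(s_{ij})=(b_{ij}^2)$ has no zero row or column. With $\rho_j=\sum_is_{ij}$, the usual parameters are
\begin{gather*}
\sigma_C^2=\max_j\rho_j,\qquad \sigma_R^2=\max_i\sum_js_{ij},\qquad \sigma_*^2=\max_{i,j}s_{ij},\\
\sigma^2=\max_i\sum_js_{ij}\rho_j,\qquad \bar\sigma^2=\max_i\sum_js_{ij}^2 .
\end{gather*}

Cai, Han and Zhang \cite{CHZ}, building on \cite{BvH}, bounded $\E\|S\|$ by $(1+\eps)(2\sigma_R\sigma_C+\sigma_C^2)$ plus logarithmic terms. Oliveira Santos \cite[Theorem 1.1]{OS} replaced $\sigma_R\sigma_C$ by $\sigma$ under a condition on the profile. The recent inequality of \cite{BKNPW} removes that condition at the price of a constant (Lemma \ref{rough} below): $\E\|S\|$ is at most a universal multiple of
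\[
\Theta=\sigma+\sigma_C^2+\bar\sigma\sqrt{\log d}+\sigma_*^2\log d .
\]
Free probability \cite{BBvH,BCSvH,BKNPW} locates spectral edges exactly when the logarithmic terms are negligible, and \cite{BrvH} gives optimal constants for $\|X\|$ at the two extremes of sparsity. These results leave the value undetermined when all the terms have the same order, as for a band matrix of width $\log d$. We determine it for the largest eigenvalue.

For $q\in(0,\infty)^d$ with $s^Tq<1$ entrywise, put
\[
w_j(q)=\frac1{1-(s^Tq)_j},\qquad F_i(q)=\frac1{q_i}+\sum_js_{ij}(w_j(q)-1),\qquad \lambda_0=\inf_q\max_iF_i(q).
\]
This is a formula of Lehner type \cite{Leh} for the edge of the free model, although we do not use that interpretation. For $\lambda>\lambda_0$, the Dyson equation $F(m)=\lambda$ (cf.\ \cite{HLN}) has a smallest solution $m=m(\lambda)$. Set $w=w(m)$ and $A_{ij}=m_is_{ij}w_j$. Let $\ell(t)=t-\log(1+t)$, with $\ell(t)=\infty$ for $t\le-1$. For $a\in\R_+^d$ and $V\subseteq[d]$ define
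\[
\B_\lambda(a)=\sum_i\ell(a_i)-\sum_j\ell\big(-(A^Ta)_j\big),\qquad
I_\lambda(V)=\frac12\inf_{\substack{a\ne0\\ \operatorname{supp}a\subseteq V}}\ \sup_{t>0}\B_\lambda(ta).
\]
One should think of $e^{-I_\lambda(V)}$ as the probability that the rows in $V$ produce an eigenvalue above $\lambda$. Accordingly, let
\[
\Lambda=\inf\Big\{\lambda>\lambda_0:\ \sum_re^{-I_\lambda(V_r)}\le1\text{ for every partition }(V_r)\text{ of }[d]\Big\}.
\]

\begin{thm}\label{main}
There is a universal sequence $\eps_d\to0$ such that, for every $n$ and every profile,
\[
|\E\lmax(S)-\Lambda|\le\eps_d\,\Theta .
\]
\end{thm}

To treat the norm, write $I_\lambda=I_\lambda([d])$, set $I_{\lambda_0}=0$, and define
\[
\Lambda^*=\inf_{\beta>0}\ \sup_{\lambda\ge\lambda_0}\Big\{\lambda+\frac{\log d-I_\lambda}{\beta}\Big\}.
\]
We always have $\Lambda\le\Lambda^*$. If $\lambda\mapsto I_\lambda$ is convex, then $\Lambda^*$ solves $I_\lambda=\log d$.

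\begin{thm}\label{second}
There is a universal sequence $\eps_d\to0$ such that, for every $n$ and every profile,
\[
\Lambda-\eps_d\Theta\le\E\|S\|\le\Lambda\vee(\Lambda^*\wedge\sigma_R^2)+\eps_d\Theta .
\]
In particular, $|\E\|S\|-\Lambda|\le\eps_d\Theta$ whenever $\sigma_R\le\sigma_C$. For every profile,
\begin{equation}\label{explicit}
\E\|S\|\le(1+\eps_d)\Big\{2\sqrt{\sigma^2+\kappa\sigma_C^2}+\sigma_C^2+\kappa\Big\},\qquad
\kappa=2\bar\sigma\sqrt{\log d}+2\sigma_*^2\log d .
\end{equation}
\end{thm}

Thus the main term $2\sigma+\sigma_C^2$ of \cite{OS} is valid with no condition on the profile, and the logarithmic terms acquire explicit constants. The constants in the main term and in $\kappa$ are optimal (Example \ref{blocks}). The main gain, however, is that an upper bound is replaced by an asymptotic equality.

There are three limitations. If $\Lambda^*\wedge\sigma_R^2$ is substantially larger than $\Lambda$, we identify the largest eigenvalue but only bracket the norm. The error is measured against $\Theta$, which can be much larger than $\Lambda$ when $\bar\sigma$ or $\sigma_*$ is due to very few rows. Finally, our logarithm is $\log d$, whereas that of \cite{OS} is $\log(n\wedge d)$.

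\subsection{Main ideas of the proof}
For the upper bound we test $S$ on vectors that are polynomials of low degree in the entries. Such a vector is spread over few effective coordinates, and this makes a Slepian-type comparison sharp at the scale of large deviations. The comparison process is a bipartite version of one introduced by van Handel \cite{vH}. The covering step is Maurey's empirical method, used as in the theory of nonlinear large deviations \cite{CD}. We then show that $2d$ polynomial vectors detect every outlier.

For the lower bound we couple $X$ with a Gaussian vector whose covariance is the resolvent of $S$. We dilate this vector, and shift $X$ accordingly, until an outlier appears. This is close in spirit to the tilting by spherical integrals of Guionnet and Husson \cite{GH}. That method gave large deviation principles for symmetric matrices with a limiting variance profile \cite{Hus,DGH}, whose rate functions are the closest precedents of $I_\lambda$ that we know. There the speed is the dimension. Here the dimension is exponential in the speed, so no error may be proportional to $d$.

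\subsection{Outline of the paper}
Section \ref{proofs} proves the upper bounds. Section \ref{examples} compares the theorems with earlier results and works out examples. Section \ref{lower} proves the matching lower bound.

\medskip
\textit{Notation.} Products, powers and inequalities of vectors are entrywise. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell_r$ norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The $i$th row of $s$ is $s_i$. We put $D=\E XX^T$ and $\Gamma(\alpha)=X\diag(\alpha)X^T$.

\section{Proofs}\label{proofs}

\subsection{Preliminaries}
Throughout the proofs $p=\log d$ and, by homogeneity, $\Theta=1$. Hence
\begin{equation}\label{norm}
\rho_j\le1,\qquad \ip{s_i,\rho}\le1,\qquad |s_i|^2\le1/p,\qquad s_{ij}\le1/p,\qquad\|s\|\le1,
\end{equation}
the last because $ss^T$ has row sums at most $1$. We fix $\eps\in(0,1/2)$ and prove the theorems with error $C_0\eps$ for $d\ge d_0(\eps)$. For smaller $d$, all the quantities involved are at most $C_0$ by Lemmas \ref{rough} and \ref{closed}.

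The constants $C_0,c_0>0$ are universal. The constants $C,c>0$ may depend on $\eps$ and on a parameter $K\ge2$, which is eventually chosen in terms of $\eps$. All of them may change from line to line. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in everything except $\eps$ and $K$.

We use Gaussian concentration, the Gaussian Poincar\'e inequality, and hypercontractivity: $\|u\|_r\le r^{k/2}\|u\|_2$ for $r\ge2$ and Gaussian polynomials $u$ of degree $k$. We also use three quoted results.
\begin{enumerate}
\item[(R1)] Every profile satisfies $\E\|X\|\le C_0(\sigma_R+\sigma_C+\sigma_*\sqrt{\log d})$ \cite[Theorem 3.1]{BvH}.
\item[(R2)] A centered symmetric Gaussian $N\times N$ matrix $Z$ satisfies
\[
\E\|Z\|\le2\|\E Z^2\|^{1/2}+6\|\mathrm{Cov}(Z)\|^{1/2}\sqrt{\log N},
\]
where $\mathrm{Cov}(Z)$ is the covariance matrix of its entries \cite[Theorem 1.5 and Proposition 1.3]{BKNPW}.
\item[(R3)] If the $\xi_i$ are independent and symmetric and the $\phi_i$ are $M$-Lipschitz, then $\E\max_k(u_k+\sum_i\xi_i\phi_i(t_{ki}))\le\E\max_k(u_k+M\sum_i\xi_it_{ki})$. This is the contraction principle in the form of \cite{MZ}, applied given $(|\xi_i|)$.
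\end{enumerate}

\begin{lemma}\label{rough}
Let $\Xi=\|S\|+\|\Gamma(\rho)\|+\max_i\Tr\Gamma(s_i)+p\max_i\|\Gamma(s_i)\|$. For $t\ge C_0$ and $u\ge0$,
\[
\PP(\Xi>t)\le e^{-c_0pt},\qquad \PP\big(\|S\|>C_0+C_0\sqrt{u/p}+2\sigma_*^2u\big)\le e^{-u}.
\]
For large $d$, also $\PP(|\lmax(\pm S)-\E\lmax(\pm S)|>\eps)\le e^{-cp}$.
\end{lemma}

\begin{proof}
By \eqref{norm} and (R1), the square roots of $\|\Gamma(\rho)\|$, $\Tr\Gamma(s_i)$ and $p\|\Gamma(s_i)\|$ have mean at most $C_0$. They are $p^{-1/2}$-Lipschitz in $g$, so concentration and a union bound control the last three terms of $\Xi$.

Let $X'$ be an independent copy of $X$. By rotation invariance,
\[
\E\|S\|\le\E\|XX^T-X'X'^T\|\le2\E\|X'X^T\|.
\]
Given $X$, the rows of $Z=X'X^T$ are independent with covariances $\Gamma(s_i)$. Moreover $\E ZZ^T=\diag(\Tr\Gamma(s_i))$ and $\E Z^TZ=\Gamma(\rho)$. Applying (R2) to the symmetric dilation of $Z$ gives $\E\|S\|\le C_0$.

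If $Y=(b_{ij}v_{ij})$, then
\begin{equation}\label{lip}
\|XY^T\|_{\HS}\le\sqrt{\Xi/p}\;|v|,\qquad\|YY^T\|\le\sigma_*^2|v|^2 .
\end{equation}
With probability at least $1-e^{-u}$, the point $g$ lies within distance $\sqrt{2u}$ of $\{\Xi\le C_0\}$. This gives the second tail bound, and hence the first. By \eqref{lip}, the sets $\{\lmax(\pm S)\le t,\ \Xi\le C_0\}$ and $\{\lmax(\pm S)\ge t+\eps/2\}$ are at distance at least $c\sqrt p$. This gives concentration about the median, and then about the mean.
\end{proof}

The next lemma is a form of the Slepian--Kahane inequality \cite{Kah}. The one after it is due to Vitale \cite{Vit} in the Gaussian case. We include their short proofs.

\begin{lemma}\label{slepian}
Let $Y,Y'$ be centered Gaussian vectors with $\E(Y_k-Y_l)^2\le\E(Y'_k-Y'_l)^2$ for all $k,l$. Then, for all real $u_k$,
\[
\E\max_ke^{u_k+Y_k-\E Y_k^2/2}\le\E\max_ke^{u_k+Y'_k-\E Y_k'^2/2}.
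\]
\end{lemma}

\begin{proof}
For $N\ge1$, the function $f(v)=(\sum_ke^{Nv_k})^{1/N}$ satisfies $\sum_l\partial_{kl}f=\partial_kf$, and $\partial_{kl}f\le0$ for $k\ne l$. Take $Y,Y'$ independent and put $Y^t=\sqrt{1-t}\,Y+\sqrt t\,Y'$. By integration by parts, the derivative of $\E f(u+Y^t-\E(Y^t)^2/2)$ equals
\[
-\frac14\sum_{k\ne l}\big[\E(Y'_k-Y'_l)^2-\E(Y_k-Y_l)^2\big]\,\E\partial_{kl}f\ge0 .
\]
Now let $N\to\infty$.
\end{proof}

\begin{lemma}\label{wills}
Let $v$ have density $e^{-U}$, where $U$ is smooth and convex and $|\nabla U(v)|$ has an exponential moment. For finitely many vectors $t_k$ and numbers $u_k$,
\[
\E\max_ke^{u_k+U(v)-U(v-t_k)}\le\exp\E\max_k\big(u_k+\ip{t_k,\nabla U(v)}\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi(r)=\int\max_ke^{ru_k-U(v-rt_k)}dv$. For $0<r<1$, the Pr\'ekopa--Leindler inequality gives $\Phi(1)^r\le\Phi(r)$. By convexity, $\Phi(r)\le\E\exp(r\max_k(u_k+\ip{t_k,\nabla U(v)}))$. Take $r$th roots and let $r\to0$.
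\end{proof}

\subsection{The variational problem}
Let $\lambda>\lambda_0$. The map $q\mapsto1/(\lambda-s(w(q)-1))$ is increasing, and its iterates from $0$ stay below every $q$ with $F(q)\le\lambda$. Their limit $m(\lambda)$ is therefore the smallest such $q$, and $F(m)=\lambda$. Since each $F_i$ is convex, $m(\lambda)$ is convex and nonincreasing in $\lambda$. Consequently $I_\lambda(V)$ is nondecreasing in $\lambda$. Also $m\ge1/\lambda$ and $s^Tm<1$, so $\lambda_0\ge\sigma_C^2$.

\begin{lemma}\label{dyson}
If $\lambda_0+\eps\le\lambda\le K$, then $c\le m\le C$ and $1\le w\le C$. There is a vector $c\le\varphi\le C$ with $A^T\varphi\le C$ and $AA^T\varphi\le(1-c)\varphi$. In particular $\|A\|\le1-c$.
\end{lemma}

\begin{proof}
Take $q$ with $F(q)\le\lambda-7\eps/8$. We have $F(q\wedge\frac8\eps)\le F(q)+\eps/8$, and $F(tq)\le F(q)/t$ for $t\le1$. Hence $\tilde m=m(\lambda-\eps/2)$ is at most $(1-c)(q\wedge\frac8\eps)$. So $\tilde m$ and $\tilde w=w(\tilde m)$ are bounded, and so are $m$ and $w$.

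Put $\varphi=\tilde m/m-1\ge0$ and $\varphi'=\tilde w/w-1\ge0$. Subtracting the two Dyson equations gives $\varphi/(1+\varphi)=\eps m/2+A\varphi'$, while $\varphi'/(1+\varphi')=A^T\varphi$. Thus $AA^T\varphi\le\varphi-\eps m/2$. The Schur test bounds $\|A\|$.
\end{proof}

Call a nonzero $a\ge0$ a \emph{peak} if $t=1$ maximizes $\B_\lambda(ta)$. For a peak, put
\[
a'=\frac{A^Ta}{1-A^Ta},\qquad Q=\ip{a,Aa'},\qquad\tilde\B(t)=\sum_i\ell(ta_i)+\sum_j\ell(ta_j')-t^2Q .
\]

\begin{lemma}\label{peak}
Let $\lambda_0+\eps\le\lambda\le K$.
\begin{enumerate}
\item[(a)] The function $\B_\lambda(ta)$ is concave in $t^2$, and each ray contains exactly one peak.
\item[(b)] Every peak satisfies $\sum_ia_i\ge cp$. Moreover $\tilde\B(t)\le\B_\lambda(a)$ for $t\ge0$, and $\tilde\B(t)\le-ct^2p$ for $t\ge4$.
\item[(c)] If $V\ne\emptyset$, some peak supported in $V$ has $\B_\lambda(a)=2I_\lambda(V)$. Every such peak satisfies
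\begin{equation}\label{EL}
a_i/(1+a_i)=(Aa')_i\qquad(i\in V).
\end{equation}
If $I_\lambda(V)\le2p$, it also satisfies $Q+\sum_ia_i+\ip{\rho,a'}\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $z=A^Ta$, twice the derivative in $t^2$ is $\sum a_i^2/(1+ta_i)-\sum z_j^2/(1-tz_j)$. This is positive at $t=0$, has negative derivative, and tends to $-\infty$. In particular the peak depends smoothly on the ray.

(b) At a peak, $\sum a_i^2/(1+a_i)=\sum a_j'^2/(1+a_j')=Q$ and $\tilde\B(1)=\B_\lambda(a)$. The function $\tilde\B$ is concave in $t^2$ and stationary at $1$, so it is maximal there.

Let $N$ be the sum of the entries of $a$ and $a'$ that exceed a small constant $\eta$. The entries of $A$ are at most $C/p$, and its rows and columns have length at most $Cp^{-1/2}$. Splitting $a$ and $a'$ at the level $\eta$ gives
\[
Q\le(1+\eta)\|A\|Q+CN\sqrt{Q/p}+CN^2/p .
\]
For small $\eta$ this yields $Q\le CN^2/p$. Since $N\le CQ$, we get $Q\ge cp$ and $N\ge cp$. Also $\sum a_i\ge Q$.

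Let $u$ run over the entries of $a$ and $a'$. Since $\ell(v)\le v^2/(2+v)$ for $v\ge0$, for $t\ge4$ we have
\[
\tilde\B(t)\le t^2\sum_u\Big(\frac{u^2}{2+tu}-\frac{u^2}{2+2u}\Big)\le-ct^2N .
\]

(c) A minimizer exists by compactness of the set of rays. At a minimizer, $\partial_i\B_\lambda(a)=a_i/(1+a_i)-(Aa')_i$ is nonnegative on $V$ and vanishes where $a_i>0$. This gives \eqref{EL}.

Next, $\B_\lambda(a)=\sum_u[\ell(u)-u^2/(2+2u)]\ge cN$. So $I_\lambda(V)\le2p$ implies $N\le Cp$ and $Q\le Cp$. We have $a\le Aa'+a^2/(1+a)$ and $a'=A^Ta+a'^2/(1+a')$. Pairing with $\varphi$ gives $\ip{\varphi-AA^T\varphi,a}\le CQ$, hence $\sum a_i\le CQ$. Finally $\ip{\rho,a'}\le C\sum a_i+Q$.
\end{proof}

\begin{lemma}\label{closed}
We have $\Lambda\le\Lambda^*\le2\sqrt{\sigma^2+\kappa\sigma_C^2}+\sigma_C^2+\kappa$.
\end{lemma}

\begin{proof}
If $\lambda>\Lambda^*$, then $I_\lambda(V)\ge I_\lambda>p$ for all $V$. This proves the first inequality. For the second, let
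\[
\mathcal P(\delta,q)=\sum_i\log(1+\delta_i/q_i)-\sum_j\big[\log\big(1-w_j(q)(s^T\delta)_j\big)+(s^T\delta)_j\big].
\]
This function is convex in $q$, and the Dyson equation gives $\B_\lambda(\delta/m)=\lambda\sum\delta_i-\mathcal P(\delta,m)$.

Fix $\tau<\sigma_*^{-2}$ and $\lambda_1>\lambda_0$. We maximize $\tau\lambda-\max_t\B_\lambda(t\psi/m)$ over $\lambda\ge\lambda_1$ and probability vectors $\psi$. As $\lambda\to\infty$ we have $\lambda m\to1$, so $\B_\lambda(t\psi/m)/\lambda\to t$ for each $t<\sigma_*^{-2}$, uniformly in $\psi$. Hence the maximum is attained.

Suppose that it is attained at some $\lambda>\lambda_1$, with peak $t\psi/m$. Equation \eqref{EL} for $V=[d]$ says that $\nabla_q\mathcal P(t\psi,m)=0$. Stationarity in $\lambda$ then gives $t=\tau$, and the maximum equals $\mathcal P(\tau\psi,m)=\min_q\mathcal P(\tau\psi,q)$. Letting $\lambda_1\downarrow\lambda_0$, we obtain
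\[
\sup_{\lambda\ge\lambda_0}(\tau\lambda-2I_\lambda)\le\tau\lambda_0\vee\sup_\psi\inf_q\mathcal P(\tau\psi,q).
\]

Take $q\equiv1/(\sigma_C^2+u)$ with $u>0$, and put $\bar w=1+\sigma_C^2/u$. Then $w(q)\le\bar w$ and $\lambda_0\le\max_iF_i(q)\le\sigma_C^2+u+\sigma^2/u$. If $\bar w\tau\sigma_*^2<1$, the inequality $\ell(-v)\le v^2/(2-2v)$ gives
\[
\mathcal P(\tau\psi,q)\le\tau\ip{\psi,F(q)}+\frac{\bar w^2\tau^2\bar\sigma^2}{2(1-\bar w\tau\sigma_*^2)} .
\]
Optimizing over $\beta=\tau/2$ yields $\Lambda^*\le\sigma_C^2+u+\sigma^2/u+\bar w\kappa$. Choose $u=\sqrt{\sigma^2+\kappa\sigma_C^2}$.
\end{proof}

\subsection{The upper bounds}
Put $L=\exp(p^{1/100})$ and $I_\lambda(\emptyset)=\infty$. The key estimate is the following.

\begin{propo}\label{local}
Let $\lambda_0+\eps\le\lambda\le K$. Let $u$ be an $\R^d$-valued polynomial of degree at most $\log^3p$ in the $g_{ij}$ and in further independent Gaussian variables. Assume $\E|u|^2\le\exp(\log^3p)$, and put $V=\{i:\E u_i^2\ge L^{-2}\}$. Then
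\[
\PP\big(|u|\ge1,\ \ip{u,Su}\ge(\lambda+\eps)|u|^2\big)\le\exp\big(-(I_\lambda(V)\wedge Kp)-cp\big).
\]
\end{propo}

We apply it to $2d$ test vectors $u^o$. These are the $d$ coordinate vectors and the $d$ vectors $X(\sqrt{s_i}\,\gamma)$, where $\gamma$ is an independent standard Gaussian vector in $\R^n$. Let $\theta=\log^2p$, and let $f$ be the Taylor polynomial of $e^{\theta t}$ of degree $\lfloor\frac13\log^3p\rfloor$. Then $|f(t)|\le e^{\theta|t|}$ everywhere, and $f(t)=(1+o(1))e^{\theta t}$ on $[-C,C]$. Define
\[
Y_o^\pm=\theta^{-1}\log\big(|f(\pm S)u^o|/p\big).
\]

\begin{propo}\label{global}
Fix a sign. If $\mu\ge\lambda_0+3\eps$ and $\PP(\max_oY_o^\pm\ge\mu)\le e^{-cp}$, then $\E\lmax(\pm S)\le\mu+4\eps$.
\end{propo}

We first deduce the upper bounds from these two propositions.

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $V_o$ be the set attached to $f(S)u^o$ in Proposition \ref{local}. By Lemma \ref{rough}, both $\E|f(S)u^o|^2$ and $\sum_o\E(f(S)u^o)_i^2$ are at most $\E(1+\Xi)e^{2\theta\Xi}\le e^{C_0\theta}$. Hence $|V_o|\le L^3$, and each row lies in at most $L^3$ of these sets.

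Outside an event of probability $e^{-(K+1)p}$, we have $\Xi\le C$ and $|u^o|\le p$. If also $Y_o^+\ge\lambda+2\eps$, then the spectral component of $f(S)u^o$ below $\lambda+3\eps/2$ has length $o(|f(S)u^o|)$. The event of Proposition \ref{local} then occurs. Therefore
\begin{equation}\label{test}
\PP(Y_o^+\ge\lambda+2\eps)\le2\exp\big(-(I_\lambda(V_o)\wedge Kp)-cp\big),\qquad\lambda_0+\eps\le\lambda\le K .
\end{equation}
Take $\lambda=\Lambda+\eps$, which is at most $C_0$. A greedy colouring splits the sets $V_o$ into $L^6+1$ families of disjoint sets, so $\sum_oe^{-I_\lambda(V_o)}\le L^6+1=e^{o(p)}$. By \eqref{test} and Proposition \ref{global}, $\E\lmax(S)\le\Lambda+7\eps$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{second}]
We have $-S\le D\le\sigma_R^2$ and $\Lambda\ge\sigma_C^2$. In view of Lemmas \ref{rough} and \ref{closed}, it remains to prove that $\E\lmax(-S)\le\Lambda^*+C_0\eps$.

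Let $\beta_0$ attain the infimum defining $\Lambda^*$ up to $\eps$. Taking $\lambda=\lambda_0$ shows that $\beta_0\ge c_0p$. Testing on a coordinate vector gives
\begin{equation}\label{single}
2I_\lambda(\{i\})\le1/\max_jA_{ij}\le\lambda/\max_js_{ij},
\end{equation}
so $2\beta_0\sigma_*^2\le1$. Let $\beta$ be the largest multiple of $2\theta$ not exceeding $(1-\eps)\beta_0\wedge(p/\eps)$. Then $\beta\le\beta_0$ and $p/\beta\le p/\beta_0+C_0\eps$. With $\mu=\Lambda^*+C_0\eps$, it follows that
\[
\beta\lambda-I_\lambda\le\beta\mu-p\qquad(\lambda\ge\lambda_0).
\]

Since $2(1+\eps)\beta\sigma_*^2\le1-\eps^2$, Lemma \ref{rough} gives $\E e^{(1+\eps)\beta\|S\|}\le e^{Cp}$. Hypercontractivity gives $\||u^o|\|_p\le p$, so $\E e^{(1+\eps/2)\beta Y_o^+}\le e^{Cp}$ by H\"older's inequality. Hence there is $K_1=K_1(\eps)$ such that the event $Y_o^+>K_1$ contributes at most $e^{-p}$ to $\E e^{\beta Y_o^+}$. Apply \eqref{test} with $K=K_1/\eps+1$ at the points $\lambda_0+k\eps\le K_1$, $k\ge1$. Summing gives
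\[
\E e^{\beta Y_o^+}\le Ce^{\beta(\mu+3\eps)-p}.
\]

The entries of $S$ and of $u^o$ are nonnegative combinations of Hermite polynomials, and products of Hermite polynomials have nonnegative means. The coefficients of $f$ are nonnegative and $\beta/\theta$ is even. Expanding, we find $\E e^{\beta Y_o^-}\le\E e^{\beta Y_o^+}$. Thus $\PP(\max_oY_o^-\ge\mu+4\eps)\le Ce^{-\eps\beta}$, and Proposition \ref{global} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{global}]
Write $\tilde S=\pm S$ and suppose that $\E\lmax(\tilde S)>\mu+4\eps$. Let $\Pi$ be the spectral projection of $\tilde S$ on $[\mu+\eps,\infty)$. With probability $1-e^{-cp}$ we have $|\Pi u^o|\le2pe^{-\eps\theta}\le p^{-3}$ for all $o$. A centered Gaussian vector $Z$ satisfies $\PP(|Z|^2\ge\frac12\E|Z|^2)\ge\frac1{12}$. Applying this given $X$, we see that with probability $1-e^{-cp}$,
\begin{equation}\label{deloc}
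\max_i\big(\Pi_{ii}+\Tr\Pi\Gamma(s_i)\big)\le p^{-4},\qquad\Xi\le C_0,\qquad\lmax(\tilde S)\ge\mu+3\eps .
\end{equation}

Let $\Phi=e^{p^2\tilde S}/\|e^{p^2\tilde S}\|_{\HS}$. Let $(\lambda_k,v_k)$ be the eigenpairs of $\tilde S$, and let $\phi_k$ be the corresponding eigenvalues of $\Phi$. The divided-difference formula for the derivative of a matrix function gives
\[
|\nabla\Phi|^2:=\sum_{i,j}\Big\|\frac{\partial\Phi}{\partial g_{ij}}\Big\|_{\HS}^2\le2\sum_{\lambda_k\ge\lambda_l}\phi_k^2\,\big(p^4\wedge(\lambda_k-\lambda_l)^{-2}\big)\,N_{kl},
\]
where $N_{kl}=\sum_{i,j}s_{ij}(v_{ki}\ip{v_l,X_j}+v_{li}\ip{v_k,X_j})^2$. If $l$ runs over the eigenvectors in the range of a spectral projection $\Pi'$, then
\[
\sum_lN_{kl}\le2\max_i\Tr\Pi'\Gamma(s_i)+2\|\Gamma(\rho)\|\max_i\Pi'_{ii}.
\]
In particular $|\nabla\Phi|^2\le4p^4\Xi$ always. On the event \eqref{deloc}, the indices $k$ with $\lambda_k<\mu+2\eps$ have $\sum\phi_k^2\le de^{-2\eps p^2}$. Every remaining pair has $\lambda_l\ge\mu+\eps$ or $\lambda_k-\lambda_l\ge\eps$, and each of these two classes contributes at most $C$. Hence $\E|\nabla\Phi|^2\le C$.

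Let $\Phi'$ be the part of the Hermite expansion of $\Phi$ of degree at most $\log p$. Then $\E\|\Phi-\Phi'\|_{\HS}^2\le C/\log p$. We also have $\Tr\Phi\tilde S\Phi\ge\lmax(\tilde S)-1/p$. The event $\Xi>C_0$ is negligible by hypercontractivity, so $\E\Tr\Phi'\tilde S\Phi'\ge\mu$.

After normalization, some column $u$ of $\Phi'$ therefore has $\E|u|^2=1$ and $\E\ip{u,\tilde Su}\ge\mu$. Replace the Hermite coefficients of $u$ by their absolute values. By the positivity noted in the previous proof, the new vector satisfies $\E|u|^2=1$ and $\E\ip{u,Su}\ge\mu$. But Proposition \ref{local}, applied to $pu$ with $\lambda=\lambda_0+\eps$, and hypercontractivity give $\E\ip{u,Su}\le\lambda_0+2\eps+o(1)$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{local}}

\emph{Step 1: a deterministic index set.}
Let $\pi_i=\E u_i^2$ and $\varpi_j=\rho_j\E(X^Tu)_j^2$. Both vectors have mass at most $\exp(C_0\log^3p)\le L$, and $|V|\le L^3$. Put $x=u/|u|$ and $y=X^Tx$. Use hypercontractivity in $L^{p^2}$ and Lemma \ref{rough}. Outside an event of probability $e^{-(K+1)p}$, the condition $|u|\ge1$ implies
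\begin{equation}\label{index}
|x|=1,\qquad\sum_ix_i^4/\pi_i\le L,\qquad\ip{\rho,y^2}\le C,\qquad\sum_j(\rho_jy_j^2)^2/\varpi_j\le L,
\end{equation}
with $0/0=0$. For $r=\log L$, H\"older's inequality gives $\sum x_i^2|\xi_i|\le(L\sum\pi_i|\xi_i|^{2r})^{1/2r}$, and a similar bound holds for $\rho y^2$. Suppose that the $\xi_i$ and $\xi'_j$ are Gaussian polynomials of degree at most $4$ and of $L^2$ norm at most $M$. Taking suprema over the set \eqref{index}, we obtain
\begin{equation}\label{width}
\E\sup\sum_ix_i^2|\xi_i|+\E\sup\sum_j\rho_jy_j^2|\xi'_j|\le Cp^{1/50}M .
\end{equation}

\emph{Step 2: cells.}
Let $\Psi$ be the convex set of probability vectors with $\sum\psi_i^2/\pi_i\le L$, and put $R(\psi)=w\,(s^T\psi)$. For $\psi\in\Psi$ we have $\psi_i\le L^{-1/2}$ off $V$. Hence $|R(\psi)-R(\psi1_V)|\le CL^{-1/4}$.

Draw $k=\lceil p^{3/4}\rceil$ independent samples from $\psi$, discard those outside $V$, and give the others weight $1/k$. This yields a random vector $\hat\psi$ with mean $\psi1_V$. The spaces $\ell_2$ and $\ell_4$ have type $2$, while $|s_i|\le p^{-1/2}$ and $|s_i|_4\le p^{-3/4}$. So some outcome satisfies
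\[
|R(\psi)-R(\hat\psi)|\le Cp^{-7/8},\qquad|R(\psi)-R(\hat\psi)|_4\le Cp^{-9/8}.
\]
For fixed $\hat\psi$, these inequalities define a compact convex cell $\mathcal C\subseteq\Psi$. At most $(L^3+1)^k=e^{o(p)}$ cells cover $\Psi$, so it suffices to treat the case $x^2\in\mathcal C$.

We claim that there is $\beta\le Cp$ such that $\beta R\le1-c$ on $\mathcal C$ and
\begin{equation}\label{scale}
\eps\beta+\min_{\psi\in\mathcal C}\sum_i\ell(\beta\psi_i/m_i)-\max_{\psi\in\mathcal C}\sum_j\ell(-\beta R_j(\psi))\ge2(I_\lambda(V)\wedge Kp)+cp .
\end{equation}
Fix $R^0\in R(\mathcal C)$ and a small constant $\eta$. Put $K'=(2K+1)/\eps$ and $\beta_1=K'p\wedge\big((1-\eta)/|R^0|_\infty\big)$. For $\beta\le\beta_1$ and $\psi\in\mathcal C$, replacing $R^0$ by $R(\psi)$ or $R(\psi1_V)$ changes $\sum_j\ell(-\beta R_j^0)$ by at most $Cp^{5/8}$. The function
\[
J(\beta,\psi)=\eps\beta+\sum_i\ell(\beta\psi_i/m_i)-\sum_j\ell(-\beta R_j^0)
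\]
is concave in $\beta^2$ and convex in $\psi$. By the minimax theorem, we may let $\beta\in[0,\beta_1]$ depend on $\psi$.

Let $a=\psi1_V/m$, and let $t_*a$ be the peak on its ray, with $t_*=\infty$ if $a=0$. Lemma \ref{peak}(b) gives $t_*\ge cp$. For $t=t_*\wedge K'p$ we therefore have
\[
\eps t+\B_\lambda(ta)\ge2(I_\lambda(V)\wedge Kp)+cp,
\]
with $c$ independent of $\eta$. Take $\beta=(1-2\eta)t$, which is at most $\beta_1$. By concavity in $\beta^2$, we have $J(\beta,\psi)\ge(1-2\eta)^2(\eps t+\B_\lambda(ta))-o(p)$. This proves \eqref{scale} for small $\eta$.

\emph{Step 3: comparison.}
From now on, $(x,y)$ ranges over $\sqrt\beta$ times the pairs that satisfy \eqref{index} and lie over the cell. By monotone convergence we may work with finite subsets. On the event to be bounded, some pair has
\[
\mathcal H(x,y):=\ip{x,Xy}-\tfrac12|y|^2-\tfrac12\ip{x,(\lambda+D)x}\ge\eps\beta/2 .
\]
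By \eqref{scale} and Markov's inequality, it suffices to prove that
\begin{equation}\label{goal}
2\log\E\max e^{\mathcal H}\le-\sum_i\ell(a_i^0)+\max_{\psi\in\mathcal C}\sum_j\ell(-\beta R_j(\psi))+o(p),
\end{equation}
where $a^0$ minimizes $\sum\ell(a_i)$ over $\{\beta\psi/m:\psi\in\mathcal C\}$.

Put $t=\sqrt{sy^2}\in\R^d$ and $r=\sqrt{s^Tx^2}\in\R^n$. For two pairs $(x,y)$ and $(x',y')$,
\[
\E\big(\ip{x,Xy}-\ip{x',Xy'}\big)^2=|yr-y'r'|^2+2\sum_jy_jy_j'\Big(r_jr_j'-\sum_is_{ij}x_ix_i'\Big).
\]
Twice the last bracket lies between $0$ and $\sum_is_{ij}(x_i-x_i')^2$. So the second term is at most
\[
\sum_i(x_i-x_i')^2t_it_i'=|xt-x't'|^2-\tfrac12\ip{x^2-x'^2,t^2-t'^2}-\tfrac12\ip{x^2+x'^2,(t-t')^2}.
\]
Let $\gamma,h,z,z'$ be independent standard Gaussian vectors. We have shown that the increments of $\ip{x,Xy}$ are dominated by those of
\[
\ip{xt,\gamma}+\ip{yr,h}+Z,\qquad Z=p^{-1/4}\ip{x^2,z}+p^{1/4}\ip{t^2,z'}.
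\]
Apply Lemma \ref{slepian}, and use the identities $\lambda+D_{ii}=1/m_i+(sw)_i$ and $1=1/w_j+(s^Tm)_j$. We may then replace $\mathcal H$ by
\begin{multline*}
\sum_i\Big[x_it_i\gamma_i-\frac{x_i^2t_i^2}2-\frac{x_i^2}{2m_i}-\frac{m_it_i^2}2\Big]\\
+\sum_j\Big[y_jr_jh_j-\frac{y_j^2}{2w_j}-\frac{w_jr_j^2}2\Big]+Z-\frac{\E Z^2}2 .
\end{multline*}

The minimality of $a^0$ gives $\sum_i\frac{a_i^0}{1+a_i^0}(x_i^2/m_i-a_i^0)\ge0$. Add half of this quantity to the first sum, and maximize each term over $x_i\in\R$. Put $P_i=m_i(1+a_i^0)$ and $\vartheta_i=\log(1+P_it_i^2)$. Since $\vartheta_i-m_it_i^2\le\log(1+a_i^0)-a_i^0/(1+a_i^0)$, the first sum is at most
\[
\frac12\sum_i\big[(1-e^{-\vartheta_i})\gamma_i^2-\vartheta_i\big]-\frac12\sum_i\ell(a_i^0).
\]
With $\bar y=wrh$, the second sum equals $\frac12\ip{wr^2,h^2-1}-\sum_j(y_j-\bar y_j)^2/(2w_j)$.

\emph{Step 4: integration.}
The density of $\log\gamma_i^2$ is proportional to $e^{-U}$, where $U(v)=(e^v-v)/2$. At $v=\log\gamma_i^2$ we have
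\[
U(v)-U(v-\vartheta)=\tfrac12[(1-e^{-\vartheta})\gamma_i^2-\vartheta],\qquad U'(v)=\tfrac12(\gamma_i^2-1).
\]
Condition on $h$ and apply Lemma \ref{wills} to $(\log\gamma^2,z,z')$. This gives
\begin{equation}\label{cond}
\E\max e^{\mathcal H}\le e^{-\frac12\sum\ell(a_i^0)}\;\E\exp\Big(\tfrac12\max\ip{wr^2,h^2-1}+W(h)\Big),
\end{equation}
where
\[
W(h)=\E_{\gamma,z,z'}\max\Big[\tfrac12\ip{\vartheta,\gamma^2-1}+Z-\sum_j\frac{(y_j-\bar y_j)^2}{2w_j}\Big].
\]
We claim that $W(h)\le p^{4/5}(1+H)$, where $H=\max_i\sum_js_{ij}(\rho_j+ps_{ij})h_j^2$. Note that the rescaling by $\sqrt\beta$ multiplies the bound \eqref{width} by $Cp$.

By \eqref{width}, the term $p^{-1/4}\ip{x^2,z}$ contributes $o(p^{4/5})$. At most $Cp^{3/4}$ indices have $P_i>p^{1/4}$, and $\vartheta_i\le C\log p$ for all $i$. So these indices also contribute $o(p^{4/5})$. For the other indices, $\vartheta_i$ is a $p^{1/4}$-Lipschitz function of $t_i^2$. We symmetrize $\gamma_i^2-1$ and use (R3).

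The random terms that remain have the form $\ip{t^2,\xi}=\ip{y^2,\omega}$, where $\omega=s^T\xi$. Here the $\xi_i$ are independent centered Gaussian polynomials of degree at most $2$, with $\|\xi_i\|_2\le Cp^{1/4}$. In particular $\|\omega_j^2\|_2\le C\rho_jp^{-1/2}$. Now
\[
\omega_jy_j^2-\frac{(y_j-\bar y_j)^2}{2w_j}\le\omega_j\bar y_j^2+w_j\omega_j^2(y_j^2+\bar y_j^2).
\]
Since $\bar y_j^2=w_j^2h_j^2\sum_is_{ij}x_i^2$, the last term contributes at most $Cp^{0.52}(1+H)$ by \eqref{width}. For the first term, write
\[
\ip{\omega,\bar y^2}=\sum_ix_i^2\sum_lN_{il}\xi_l,\qquad N_{il}=\sum_js_{ij}s_{lj}w_j^2h_j^2 .
\]
We have $N_{il}\le CH/p$ and $\sum_lN_{il}\le CH$. So the inner sum has $L^2$ norm at most $CHp^{-1/4}$, and this term contributes at most $Cp^{0.77}H$. The claim follows.

Let $\nu=1+p^{-1/10}$ and $\vartheta'=-\log(1-\nu wr^2)$. Since $wr^2\le1-c$, each $\vartheta_j'$ is a $C$-Lipschitz function of $r_j^2$. Moreover,
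\[
\nu\ip{wr^2,h^2-1}=\sum_j\big[(1-e^{-\vartheta_j'})h_j^2-\vartheta_j'\big]+\sum_j\ell(-\nu w_jr_j^2).
\]
Symmetrization, (R3) and \eqref{width} give $\E\max\ip{\vartheta',h^2-1}\le Cp^{0.52}$. Since $|wr^2|^2\le Cp$, Lemma \ref{wills} yields
\[
2\log\E\exp\big(\tfrac\nu2\max\ip{wr^2,h^2-1}\big)\le\max_{\psi\in\mathcal C}\sum_j\ell(-\beta R_j(\psi))+o(p).
\]
Finally, \eqref{norm} gives $\E e^{pH/8}\le de^{p/2}$, so $\|e^{W(h)}\|_{\nu/(\nu-1)}\le e^{o(p)}$. H\"older's inequality in \eqref{cond} proves \eqref{goal}. \qed

\section{Examples}\label{examples}

We first recall the bound that we improve. Let $\sigma_\infty^2=\max_i\sum_js_{ij}(\rho_j-s_{ij})$, so that $\sigma_\infty\le\sigma\le\sigma_\infty+\bar\sigma$. Let $\tilde\sigma^2=\max_{i\ne l}\ip{s_i,s_l}$ and $\beta_\infty=\tilde\sigma\sigma_C/(\sigma_\infty\sigma_*)$. Theorem 1.1 of \cite{OS} states that
\begin{multline*}
\E\|S\|\le(1+\eps)\Big\{2(1\vee\beta_\infty)\sigma_\infty+\sigma_C^2\\
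+C(\eps)(\sigma_C\sigma_*+\tau)\sqrt{\log(n\wedge d)}+C(\eps)^2\sigma_*^2\log(n\wedge d)\Big\},
\end{multline*}
where $\tau=\bar\sigma$ if $\beta_\infty>1$ and $\tau=\sigma_*\sigma_\infty/\sigma_C$ otherwise. For comparison, \eqref{explicit} implies that every profile satisfies
\[
\E\|S\|\le(1+\eps_d)\big\{2\sigma+(1+\eps)\sigma_C^2+(1+1/\eps)\kappa\big\}\qquad(\eps>0).
\]

The parameter $\bar\sigma$ in $\kappa$ is needed even when $\beta_\infty\le1$, so it must be added to that case of the quoted statement. Indeed, take $d=3$, with the three columns of $s$ that contain two ones and a zero, and $N$ further columns equal to $(1,0,0)^T$. Then $\beta_\infty=1$ and the quoted bound does not depend on $N$, whereas $\E|S_{11}|$ has order $\sqrt N$.

\begin{exa}
Let $s$ be the direct sum of a $k\times1$ block of ones and a $2\times k^2$ block of ones. Then $\beta_\infty=\sqrt k$, and the bound of \cite{OS} is at least $2k^{3/2}$. The bound \eqref{explicit} has order $k\sqrt{\log k}$.
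\end{exa}

\begin{exa}\label{blocks}
Let $s$ consist of $d/k$ diagonal $k\times l$ blocks of ones. Then $\lambda_0=k+2\sqrt{kl}$. For $\lambda>\lambda_0$, the Dyson equation has two constant solutions $m_-<m_+$. By \eqref{EL}, a minimizing peak equals $m_+/m_--1$ on one block and vanishes elsewhere. Differentiating in $\lambda$ gives $2\partial_\lambda I_\lambda=k(m_+-m_-)$, so
\[
I_\lambda=\frac12\int_{\lambda_0}^\lambda\frac{\sqrt{(t-k)^2-4kl}}{t+l}\,dt .
\]
As it should be, this is the known rate function of one Wishart block \cite{MV}. It is convex, so $I_{\Lambda^*}=\log d$, while $I_\Lambda\ge\log(d/k)$. Also $\Theta\le C_0\Lambda^*$, because $I_\lambda\le\lambda\wedge(\lambda^2/l)$.

If $k=d^{o(1)}$, we get $\E\|S\|\sim\Lambda^*$ for all $l$. For $k=l\sim\log d$ this is about $6.81\log d$, whereas the free edge is $3\log d$. If $\log d\ll k\wedge l$, then $\E\|S\|\sim2\sigma+\sigma_C^2$. If $k=1$, then $\E\|S\|\sim\kappa$ both for $l\gg\log d$ and for $l\ll\log d$. In these three regimes \eqref{explicit} is an asymptotic equality.
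\end{exa}

\begin{exa}
Let $n=d$, and let $s$ be the biadjacency matrix of any $k$-regular bipartite graph, such as a cyclic band or an expander. Then $\sigma_R=\sigma_C$, and $\Theta$ has order $k+\log d$. We have $\Lambda\ge k$, and the partition into singletons gives $\Lambda\ge2\log d$ by \eqref{single}. Hence
\[
\E\|S\|=(1+o(1))\Lambda,\qquad\E\|X\|^2=(1+o(1))(k+\Lambda),
\]
uniformly in $k$ and in the graph. For $k$ of order $\log d$, the bounds recalled in the introduction determine these quantities only up to a constant factor.
\end{exa}

\section{Lower bounds}\label{lower}

We keep the conventions of Section \ref{proofs} and put $E=\E\lmax(S)\in[0,C_0]$. The following result completes the proofs of Theorems \ref{main} and \ref{second}.

\begin{propo}\label{lowerprop}
For large $d$, we have $\Lambda\le E+5\eps$.
\end{propo}

Let $\lambda=E+3\eps$ and $\Omega=\{\lmax(S)\le E+\eps,\ \Xi\le C_0\}$. Then $\PP(\Omega^c)\le e^{-cp}$. Put $\phi(t)=1/((\lambda-t)\vee\eps)$ and $G=\phi(S)$, so that $G=(\lambda-S)^{-1}$ on $\Omega$. Given $X$, draw $x\sim N(0,G)$. Set $y=X^Tx+h$, where $h$ is an independent standard Gaussian vector. We start with a weak local law, proved by the usual Schur complement argument.

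\begin{lemma}\label{law}
The vector $\hat m=\E x^2$ satisfies $c\le\hat m\le C$, $s^T\hat m\le1-c$ and $F_i(\hat m)=\lambda+o(1)$. With $\hat w=w(\hat m)$, all deterministic $\alpha,\alpha'\ge0$ satisfy
\begin{equation}\label{var}
\|\ip{\alpha,x^2-\hat m}\|_2\le C|\alpha|,\qquad\|\ip{\alpha',y^2-\hat w}\|_2\le C|\alpha'|+Cp^{-1/2}\ip{\rho,\alpha'} .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le G\le C$ always and $G\ge c$ on $\Omega$, which bounds $\hat m$. The map $S\mapsto\phi(S)$ is $C$-Lipschitz in the Hilbert--Schmidt norm. Also $\E\|\Gamma(\alpha')\|_{\HS}^2\le|s\alpha'|^2+2|\rho\alpha'|^2\le3|\alpha'|^2$. By \eqref{lip} and the Poincar\'e inequality,
\begin{equation}\label{poin}
\operatorname{Var}\sum_i\alpha_iG_{ii}\le C|\alpha|^2/p,\qquad\operatorname{Var}\Tr G\Gamma(\alpha')\le C|\alpha'|^2/p .
\end{equation}

Let $\zeta_j=\ip{X_j,\phi(S-X_jX_j^T)X_j}$. The matrix in this form is independent of $X_j$. It differs from $G$ by at most $C|X_j|^2$ in the Hilbert--Schmidt norm. Since $\sum_is_{ij}^2\le\rho_j/p$, we get
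\[
|\E\zeta_j-(s^T\hat m)_j|\le C\rho_jp^{-1/2},\qquad\E(\zeta_j-(s^T\hat m)_j)^2\le C\rho_j/p .
\]
On $\Omega$ we have $\ip{X_j,GX_j}=\zeta_j/(1-\zeta_j)$. Since $\PP(|X_j|>2)\le e^{-p/2}$, it follows that $\zeta_j\le1-c$ with probability $1-e^{-cp}$. Hence $s^T\hat m\le1-c$. Both $\zeta_j$ and $\ip{X_j,GX_j}$ are always at most $C|X_j|^2$. A second-order Taylor expansion therefore gives
\begin{equation}\label{col}
|\E\ip{X_j,GX_j}-(\hat w_j-1)|\le C\rho_jp^{-1/2}.
\end{equation}
Given $X$, the vector $y$ is centered Gaussian with covariance $1+X^TGX$. The two forms in \eqref{var} have conditional variances at most $C|\alpha|^2$ and $C|\alpha'|^2+C\|\Gamma(\alpha')\|_{\HS}^2$. So \eqref{poin} and \eqref{col} give \eqref{var}.

Now fix $i$. Let $\xi$ be the $i$th row of $X$, and let $X^\circ$ and $G^\circ$ be defined with that row deleted. On $\Omega$,
\begin{gather*}
1/G_{ii}=\lambda-S_{ii}-\ip{X^\circ\xi,G^\circ X^\circ\xi},\\
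\sum_js_{ij}\big(\ip{X_j,GX_j}-\ip{X_j^\circ,G^\circ X_j^\circ}\big)=(G\Gamma(s_i)G)_{ii}/G_{ii}\in[0,C/p].
\end{gather*}
The terms on the first line and the sum on the second are bounded in $L^2$, so $\Omega^c$ contributes $o(1)$ to their means. Take expectations, using the independence of $\xi$ and $X^\circ$. By \eqref{poin} and \eqref{col}, we obtain $F_i(\hat m)=\lambda+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lowerprop}]
Let $\lambda'=E+5\eps$. By Lemma \ref{law}, $\lambda'\ge\lambda_0+\eps$ and $m(\lambda')\le\hat m$. Fix $V$ with $I_{\lambda'}(V)\le2p$. Let $a,a',Q,\tilde\B$ be given by Lemma \ref{peak}(c) at $\lambda'$. Splitting $a'$ at the level $1$ shows that $sa'\le C$. Choose $t_1\le C$ with $\tilde\B(t_1)\le-p$.

Put $\chi^V=a+sa'$, so that $\sum_i\chi_i^V\le Cp$. Let $v$ be a measurable choice of unit top eigenvector of $S$. We shall prove that
\begin{equation}\label{plant}
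\PP\big(\lmax(S)>E+2\eps,\ \ip{\chi^V,v^2}\ge p^{-5}\big)\ge e^{-I_{\lambda'}(V)-o(p)} .
\end{equation}

This suffices. Indeed, consider the parts $V_r$ of a partition that satisfy $I_{\lambda'}(V_r)\le2p$. Their peaks have disjoint supports, and each satisfies $a\le Cp$ and $a'=(1+a')A^Ta\le Cp\,s^Ta$. Hence $\sum_r\chi^{V_r}\le Cp^2$ entrywise. So at most $Cp^7$ of the events in \eqref{plant} occur simultaneously. Summing over all parts, we get
\[
\sum_re^{-I_{\lambda'}(V_r)}\le e^{o(p)}\PP(\lmax(S)>E+2\eps)+de^{-2p}\le1 .
\]

\emph{Step 1: a change of variables.}
On the set $\{\lmax(S)<\lambda\}$, let $\mu$ be the measure in the variables $(g,x,y)$ with density proportional to
\[
\det(\lambda-S)^{1/2}\exp\Big(-\tfrac12|g|^2+\ip{x,Xy}-\tfrac12|y|^2-\tfrac12\ip{x,(\lambda+D)x}\Big).
\]
We normalize it so that its $g$-marginal is the restriction of the standard Gaussian measure. Then $\mu$ has mass at most $1$, and it agrees with the law of $(g,x,y)$ on $\Omega$.

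Call an entry of $a$ or $a'$ \emph{large} if it exceeds $p^{1/4}$. There are at most $Cp^{3/4}$ large entries, and the squares of the other entries sum to at most $Cp^{5/4}$. Put $\Delta_i=a_i\hat m_i$ if $a_i$ is large, and $\Delta_i=a_ix_i^2$ otherwise. Define $\Delta'_j$ in the same way from $a_j'$, $\hat w_j$ and $y_j^2$. For $0\le t\le t_1$, let
\begin{gather*}
x^t=\operatorname{sgn}(x)\sqrt{x^2+t\Delta},\qquad y^t=\operatorname{sgn}(y)\sqrt{y^2+t\Delta'},\\
g_{ij}^t=g_{ij}+b_{ij}(x_i^ty_j^t-x_iy_j).
\end{gather*}
This map is injective off a null set, and it preserves $g_{ij}-b_{ij}x_iy_j$. Let $S_t$ be the matrix built from $g^t$, and let $J_t$ be the Jacobian. When $\lmax(S_t)<\lambda$, the map multiplies $\mu$-mass by a factor $\mathcal R_t$, where
\begin{multline}\label{ratio}
2\log\mathcal R_t=\log\frac{\det(\lambda-S_t)}{\det(\lambda-S)}+2\log J_t\\
-t\ip{\Delta,\lambda-s(y^2-1)}-t\ip{\Delta',1-s^Tx^2}+t^2\ip{\Delta,s\Delta'} .
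\end{multline}

We evaluate the last four terms up to errors that are $o(p)$ in $L^1(\Omega)$, after taking the supremum over $t$. An entry $a_i$ that is not large contributes $\log(1+ta_i)$ to $2\log J_t$. A large one contributes $-\log(1+t\Delta_i/x_i^2)$, whose $L^1(\Omega)$ norm is at most $C\log p$. The same holds for $a'$, so
\[
2\log J_t=\sum_i\log(1+ta_i)+\sum_j\log(1+ta_j')+o(p).
\]
By Lemma \ref{law}, the estimates $\lambda-\ip{s_i,y^2-1}=1/\hat m_i+o(1)$ and $\ip{s_i,\Delta'}=\ip{s_i,a'\hat w}+o(1)$ hold in $L^2$. The first bound in \eqref{var} then gives
\[
\ip{\Delta,\lambda-s(y^2-1)}=\sum_ia_i+o(p),\qquad\ip{\Delta,s\Delta'}=\ip{a\hat m,s(a'\hat w)}+o(p).
\]
Here $\ip{a\hat m,s(a'\hat w)}\ge Q$, because $\hat m\ge m(\lambda')$.

For the remaining term, write $1-s^Tx^2=1/\hat w-\omega$, where $\omega=s^T(x^2-\hat m)$. By \eqref{var}, we have $\|\omega_j\|_2\le C\sqrt{\rho_j/p}$, as well as
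\[
\ip{\Delta',1/\hat w}=\sum_ja_j'+o(p),\qquad\|\ip{a'\hat w,\omega}\|_2\le C|sa'|\le C\sqrt p .
\]
We are left with the sum of $a_j'(y_j^2-\hat w_j)\omega_j$ over the entries that are not large. We have $\|(y_j^2-\hat w_j)-(h_j^2-1)\|_2\le C\sqrt{\rho_j}$. So replacing $y_j^2-\hat w_j$ by $h_j^2-1$ costs at most $Cp^{-1/2}\ip{\rho,a'}\le C\sqrt p$. The resulting sum has $L^2$ norm at most $Cp^{5/8}$, since $h$ is independent of $\omega$.

Hence, with probability $1-o(1)$, the last four terms of \eqref{ratio} add up to at least $-\tilde\B(t)-o(p)$ for all $t\le t_1$.

\emph{Step 2: the size of the perturbation.}
Let $M_t=(s_{ij}(x_i^ty_j^t-x_iy_j))$, so that $S_t-S=XM_t^T+M_tX^T+M_tM_t^T$. Put
\[
\dot x=(1+|x|)(a\wedge\sqrt a),\qquad\dot y=(1+|y|)(a'\wedge\sqrt{a'}),\qquad\bar x=|x|+\dot x,
\]
where absolute values are taken entrywise. Then $(M_t-M_{t'})_{ij}=s_{ij}(\alpha_iy_j+\beta_{ij})$, with
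\[
|\alpha_i|\le C|t-t'|^{1/2}\dot x_i,\qquad|\beta_{ij}|\le C|t-t'|^{1/2}\bar x_i\dot y_j .
\]
Let $N_i=|s_iy|+|X(s_iy)|$. We have $X(s_iy)=\Gamma(s_i)x+X(s_ih)$. It follows that all fixed moments of $\sqrt p\,N_i1_\Omega$ are bounded, as are those of $x_i$, $y_j$ and $|X_j|/\sqrt{\rho_j}$. On $\Omega$,
\begin{align*}
\|M_t\|_{\HS}^2+\|XM_t^T\|_{\HS}^2&\le C\sum_i\dot x_i^2N_i^2+\frac Cp\sum_{i,j}s_{ij}\bar x_i^2\dot y_j^2,\\
|\Tr GXM_t^T|&\le C\sum_i\dot x_iN_i+C\sum_j\dot y_j|X_j|\Big(\sum_is_{ij}^2\bar x_i^2\Big)^{1/2}.
\end{align*}
Recall that $\sum a_i+\ip{\rho,a'}+\ip{a,sa'}\le Cp$. The means of the two right sides over $\Omega$ are therefore at most $C$ and $C\sqrt p$. With probability $1-o(1)$, the right sides are at most $p^{1/5}$ and $p^{3/4}$. By Taylor's formula, the first term of \eqref{ratio} is then $o(p)$ as long as $\lmax(S_t)\le\lambda-\eps/2$. For all such $t$,
\begin{equation}\label{gain}
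\mathcal R_t\ge\exp\big(-\tilde\B(t)/2-o(p)\big).
\end{equation}

The $i$th columns of $(M_t-M_{t'})^T$ and $X(M_t-M_{t'})^T$ have length at most $C|t-t'|^{1/2}\nu_i$, where
\[
\nu_i=\dot x_iN_i+\bar x_i\sum_js_{ij}(1+|X_j|)\dot y_j,\qquad\|\nu_i1_\Omega\|_2\le C\sqrt p\,\chi_i^V .
\]
With probability $1-o(1)$ we thus have $\sum_i\nu_i^2/\chi_i^V\le p^3$. By the Cauchy--Schwarz inequality, every unit vector $z$ then satisfies
\begin{equation}\label{cont}
|\ip{z,(S_t-S_{t'})z}|\le p^2|t-t'|^{1/2}\ip{\chi^V,z^2}^{1/2}.
\end{equation}

\emph{Step 3: the first crossing.}
Let $\Omega'\subseteq\Omega$ be the event, of probability $1-o(1)$, on which \eqref{gain} and \eqref{cont} hold. Divide $[0,t_1]$ into $\lceil p^6\rceil$ equal intervals. On $\Omega'$, the eigenvalue $\lmax(S_t)$ changes by $o(1)$ between consecutive grid points.

Consider the part of $\Omega'$ on which $\lmax(S_t)\le E+2\eps$ at every grid point. By \eqref{gain}, the map at time $t_1$ multiplies its mass by at least $e^{p/2-o(p)}$. Since $\mu$ has mass at most $1$, this part has probability $o(1)$.

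Hence some grid point $t$ is, on a part of $\Omega'$ of probability at least $p^{-7}$, the first one with $\lmax(S_t)>E+2\eps$. On this part $\lmax(S_t)\le\lambda-\eps/2$, so \eqref{gain} applies. Since $\tilde\B(t)\le2I_{\lambda'}(V)$, the image of this part has $\mu$-mass at least $e^{-I_{\lambda'}(V)-o(p)}$.

On the same part, every unit top eigenvector $z$ of $S_t$ satisfies $\ip{z,(S_t-S)z}\ge\eps$. By \eqref{cont}, it satisfies $\ip{\chi^V,z^2}\ge p^{-5}$. So the image lies in the event of \eqref{plant}. The $g$-marginal of $\mu$ is dominated by the Gaussian measure, and \eqref{plant} follows.
\end{proof}

\end{document}
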